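\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\KL}{\mathfrak{K}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large \textsc{Decomposable Pseudodistances and Information\\[2mm]
Processing by Linear Statistics}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{4mm}

\begin{abstract}
The purpose of this paper is to determine the decomposable pseudodistances
that no linear statistic can increase and that ignore independent noise
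coordinates. The pseudodistance is assumed to be finite, in every dimension,
on the Gaussian smoothings of laws with finite variance, and to be lower
semicontinuous along mixtures. We prove that on these laws it is a
nonnegative combination of two terms: the Kullback--Leibler divergence, and
the Kullback--Leibler divergence between the normal laws with the same means
and covariances. No special integral form and no differentiability are
assumed. Up to an increasing function, the same conclusion holds for strict
pseudodistances that involve the model through a single expectation, in a
differentiable way, as the R\'enyi pseudodistances do. Consequently, in normal
models the corresponding estimators are always those of maximum likelihood,
so that in these classes robustness is incompatible with information
processing even for linear statistics. Finally, examples show the role of the
assumptions.
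\end{abstract}

\section{Introduction}

A divergence can be minimized over a continuous model without smoothing the
data when the part of it that involves the model is an expectation under the
law of the data. Broniatowski, Toma and Vajda (2012) call such criteria
decomposable pseudodistances. They are the divergences of proper scoring rules
(see Gneiting and Raftery (2007)). The power divergences of Basu et al.\ (1998)
are examples, and so are, after a monotone transformation, the R\'enyi
pseudodistances $\mathfrak{R}_\alpha$ (see also Jones et al.\ (2001)). To obtain
robust estimators in this way, Broniatowski, Toma and Vajda give up the
information processing property, and retain equivariance under invertible
linear maps. This raises the question of how much of the property has to be
given up. In particular, one would like a multivariate criterion not to grow
when some variables are discarded, and not to change when pure noise is
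recorded along with the data.

The two extreme requirements have been studied. If all statistics, or all
sufficient transformations, are admitted, only the Kullback--Leibler
divergence survives. Results of this type are due to Csisz\'ar (1991), Pardo
and Vajda (1997) and Amari (2009). Jiao et al.\ (2014) proved it for general
Bregman divergences on alphabets of at least three letters; see also
Harremo\"es (2017), Wilming et al.\ (2017) and Tr\'esor et al.\ (2026). These
results rest on operations such as merging, splitting and permuting arbitrary
cells of the sample space, which linear statistics cannot perform. If only
invertible affine maps are admitted, many robust criteria survive. Those of a
prescribed integral form were classified by Kanamori and Fujisawa (2014).

In the present paper we settle the case of all linear statistics. We require
only that
\[
\D(LP,LQ)\le \D(P,Q),\qquad \D(P\otimes R,Q\otimes R)=\D(P,Q)
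\]
for surjective affine maps $L$, in all dimensions. Suppose that $\D$ is
decomposable, finite on the Gaussian smoothings of laws with finite variance,
and lower semicontinuous along mixtures. We show that on these laws
\begin{equation}\label{main}
\D(P,Q)=a\int\ln\frac{q}{p}\,\dd Q+b\int\ln\frac{q^*}{p^*}\,\dd Q,
\qquad a,b\ge0,
\end{equation}
where $p^*$ and $q^*$ are the normal densities with the means and covariances
of $P$ and $Q$. Thus linear statistics alone single out the likelihood and the
Gaussian quasi-likelihood. The second term is the divergence of the score of
Dawid and Sebastiani (1999). It disappears if $\D$ is lower semicontinuous in
total variation, which gives a characterization of the Kullback--Leibler
divergence involving no nonlinear statistic.

The proof attaches to $\D$ a quadratic form measuring how well one variable can
be predicted from another. The main point is an exact identity for
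regressions with random coefficients, which yields information on nonlinear
functions of the data. It forces the form to be a combination of the conditional
expectation and the linear regression. Some of the tools are borrowed. The
links between monotonicity, convexity and chain rules are familiar from
quantum entropy (Lieb and Ruskai (1973)). The recovery of $\D$ from the form
follows the incremental channel argument of Guo, Shamai and Verd\'u (2005).
The use of permutations to identify an invariant quadratic form goes back to
Chentsov (1982).

The paper is organized as follows. Section 2 contains the definitions.
Section 3 proves (\ref{main}). Section 4 extends the result to criteria of the
R\'enyi type. Section 5 gives the consequences for estimation and some
examples.

\section{Decomposable pseudodistances and linear statistics}

We write $\gamma$ for the standard normal law in any dimension, $\varphi$ for
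its density and $\LL(X)$ for the law of $X$. All random vectors are square
integrable, and $\|X\|^2=\E|X|^2$. The letters $N,N',N''$ denote standard normal
vectors, independent of each other and of the vectors already given.

Let $\PP_d$ be the class of the laws of $X+\sigma N$, with $X$ in $\R^d$ and
$\sigma>0$, and let $\PP=\bigcup_{d\ge1}\PP_d$. This class contains the
nondegenerate normal laws, and it is closed under finite mixtures, products
and surjective affine maps. Every $P\in\PP$ has a positive continuous density
$p$ with $|\ln p(x)|\le C(1+|x|^2)$. A criterion defined on a larger class is
covered by restriction, provided that it is finite on $\PP$.

\begin{definition}
A pseudodistance assigns to each $d\ge1$ and $P,Q\in\PP_d$ a number
$\D(P,Q)\in[0,\infty)$, with $\D(P,P)=0$. It is strict if $\D(P,Q)>0$ for
$P\neq Q$. It is lower semicontinuous along mixtures if
\begin{equation}\label{C}
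\liminf_{t\downarrow0}\D((1-t)P+tQ,Q)\ge\D(P,Q)\quad\text{for all }P,Q.
\end{equation}
\end{definition}

\begin{definition}
A pseudodistance is decomposable if
\begin{equation}\label{dec}
\D(P,Q)=\D^0(P)+\D^1(Q)+\int\rho_P\,\dd Q,
\end{equation}
where $\D^0,\D^1$ are real functionals and each $\rho_P$ is integrable under
every $Q\in\PP_d$.
\end{definition}

Here $P$ stands for the model and $Q$ for the law of the data. We will use
(\ref{dec}) through the fact that $\D(P,Q)-\D(P',Q)$ is the $Q$-integral of a
fixed function, and in particular is affine in $Q$.

\begin{definition}
A pseudodistance has the linear information processing property if
\begin{align}
\D(LP,LQ)&\le\D(P,Q),\label{L1}\\
\D(P\otimes R,Q\otimes R)&=\D(P,Q)\label{L2}
\end{align}
for all $d$, all $P,Q\in\PP_d$, all $R\in\PP$ and all surjective affine maps
$L:\R^d\to\R^m$, where $LP$ is the image of $P$.
\end{definition}

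Equality holds in (\ref{L1}) when $L$ is invertible. Define
\[
\KL(P,Q)=\int\ln\frac qp\,\dd Q,\qquad
\GG(P,Q)=\KL(P^*,Q^*)=\int\ln\frac{q^*}{p^*}\,\dd Q,
\]
where $P^*$ is the normal law with the mean $m_P$ and the covariance of $P$.
The last equality holds because $\ln(q^*/p^*)$ is a quadratic polynomial. Both
are decomposable pseudodistances. It is classical that $\KL$ satisfies
(\ref{C}), (\ref{L1}) and (\ref{L2}). So does $\GG$, since the first two moments
are continuous along mixtures and $P\mapsto P^*$ commutes with affine maps and
products.

\section{The characterization}

In Lemmas \ref{delta}--\ref{upper}, $\D$ is a decomposable pseudodistance
satisfying (\ref{C}), (\ref{L1}) and (\ref{L2}).

\subsection{Conditional pseudodistances}

For $\pi\in\PP_{d+m}$, let $\pi_1$ and $\pi_2$ be its marginals on $\R^d$ and
$\R^m$.

\begin{lemma}\label{delta}
\begin{enumerate}
\item[(a)] $\D(P,(1-t)P+tQ)=o(t)$ as $t\downarrow0$.
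\item[(b)] The number $\Delta(\pi):=\D(P\otimes\gamma,\pi)-\D(P,\pi_1)$ is
nonnegative and does not depend on $P\in\PP_d$.
\item[(c)] If $\pi=\int\pi_\omega\,\dd\nu(\omega)$ is a mixture of laws in
$\PP_{d+m}$, and $\Delta(\pi_\omega)\le M(\omega)$ with $M$ measurable, then
$\Delta(\pi)\le\int M\,\dd\nu$.
\item[(d)] Let $\pi=\LL(Y,X)$. Then $\Delta$ does not increase when $Y$ is
replaced by a surjective affine image. It does not change when an independent
vector with law in $\PP$ is adjoined to $Y$. If $X$ and $Y$ are independent,
$\Delta(\pi)=\D(\gamma,\pi_2)$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (a) Put $P_t=(1-t)P+tQ$. Since $\D(P,\cdot)-\D(P_t,\cdot)$ is
affine,
\[
0\le\D(P,P_t)=-(1-t)\D(P_t,P)+t\,[\D(P,Q)-\D(P_t,Q)],
\]
and (\ref{C}) applies.

(b) Denote the number by $\Delta_P(\pi)$. It is nonnegative by (\ref{L1}), and
it vanishes at every $Q\otimes\gamma$ by (\ref{L2}). The difference
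$\Delta_{P'}-\Delta_P$ is affine. With $\pi^t=(1-t)P\otimes\gamma+t\pi$, part (a)
gives
\[
t\,[\Delta_{P'}(\pi)-\Delta_P(\pi)]=\Delta_{P'}(\pi^t)-\Delta_P(\pi^t)
\ge-\D(P\otimes\gamma,\pi^t)=o(t).
\]
Hence $\Delta_{P'}\ge\Delta_P$, and we may exchange $P$ and $P'$.

(c) By (\ref{dec}) there is a function $g$ such that, for all $\pi'\in\PP_{d+m}$,
\[
\Delta(\pi')=\int g\,\dd\pi'+[\D(\pi,\pi')-\D(\pi_1,\pi'_1)].
\]
The bracket is nonnegative and vanishes at $\pi'=\pi$. Therefore
$\Delta(\pi)=\iint g\,\dd\pi_\omega\dd\nu\le\int M\dd\nu$.

(d) Take $P=\pi_1$, so that $\Delta(\pi)=\D(\pi_1\otimes\gamma,\pi)$, and apply
(\ref{L1}) and (\ref{L2}).

\medskip

We now pass to arbitrary square integrable vectors. Put
\[
k(X)=\D(\gamma,\LL(X+N)),\qquad
k(X\mid Y)=k(Y,X)-k(Y)=\Delta(\LL(Y+N',X+N)).
\]
By Lemma \ref{delta}(d), an independent vector may be adjoined to $Y$ without
changing $k(X\mid Y)$, and $k(X\mid Y)=k(X)$ if $X$ and $Y$ are independent.
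The same lemma gives
\begin{align}
k(X\mid AY+v)&\le k(X\mid Y)\quad\text{if the matrix $A$ has norm at most 1},
\label{contr}\\
k(X\mid Y,\lambda(X'+N))&=k\bigl(X\mid Y,\lambda(1+\lambda^2)^{-1/2}X'\bigr).
\label{absorb}
\end{align}
For (\ref{contr}), note that $AN'+(I-AA^t)^{1/2}N''$ is standard normal. For
(\ref{absorb}), merge the two normal terms added to $\lambda X'$ and rescale.
By (\ref{contr}), $k(X\mid\lambda_1Y_1,\lambda_2Y_2)$ is nondecreasing in each
$\lambda_i>0$. Define
\[
K(X\mid Y)=\lim_{\lambda\to\infty}k(X\mid\lambda Y).
\]
All these quantities depend only on joint laws.

\begin{lemma}\label{Kprop}
There is a constant $c\ge0$ such that the following hold.
\begin{enumerate}
\item[(a)] $0\le K(X\mid Y)\le\frac c2\|X\|^2$, with equality on the right for
constant $X$. Moreover $K(OX\mid Y)=K(X\mid Y)$ for every linear isometry
$O:\R^m\to\R^{m'}$.
\item[(b)] $K(X\mid Y)$ does not increase when $Y$ is replaced by an affine
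function of $Y$, and does not change when a vector independent of $(X,Y)$ is
adjoined to $Y$.
\item[(c)] $K(X\mid Y)$ is convex in $\LL(X,Y)$, in the sense of Lemma
\ref{delta}(c).
\item[(d)] The function $k$ is continuous on $\mathbb{L}_2$, and $K$ is lower
semicontinuous in $(X,Y)\in\mathbb{L}_2$. For $0<\theta<\pi/2$,
\begin{equation}\label{cont}
K(X'\mid Y)\le K(X\mid Y)+\frac c2\left(\frac{\|X'-X\|}{\sin\theta}
+\|X\|\tan\frac\theta2\right)^2 .
\end{equation}
\item[(e)] $K(X,X'\mid Y)=K(X\mid Y)+K(X'\mid Y,X+N)$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Parts (b) and (c) follow from the corresponding properties of
$k$. By (\ref{L1}) and (\ref{L2}), $k$ is invariant under linear isometries. On
constant vectors it is therefore a function of $|x|^2$. This function is
nonnegative, and it is additive because constants are independent. Hence
$k(x\mid Y)=k(x)=\frac c2|x|^2$. Conditioning on $X$ and using convexity, we obtain
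$k(X\mid Y)\le\frac c2\|X\|^2$, which proves (a).

Let $V=(X'-X\cos\theta)/\sin\theta$. A rotation maps $(X,V)$ to a pair $(X',V')$,
so
\[
k(X'\mid Y)\le k(X',V'\mid Y)=k(X\mid Y)+k(V\mid Y,X)
\le k(X\mid Y)+\tfrac c2\|V\|^2 .
\]
This gives (\ref{cont}) and, for constant $Y$, the continuity of $k$. Thus $K$
is a supremum of continuous functions, which proves (d).

By (\ref{absorb}), monotonicity and continuity,
$K(X'\mid Y,X+N)=\lim_{\lambda\to\infty}k(X'\mid\lambda Y,X)$. Part (e) follows
on letting $\lambda\to\infty$ in
$k(X,X'\mid\lambda Y)=k(X\mid\lambda Y)+k(X'\mid\lambda Y,X)$.

\medskip

The next identity is the key to the proof. The vector $U$ in it may be any
nonlinear function of $Y$.

\begin{lemma}\label{key}
Let $(X,W)=L(Y)$, where $L$ is a random affine map independent of $(Y,U)$. Then
\[
K(X\mid Y,W,U)=K(X\mid Y,W).
\]
The vector $W$ may be absent.
\end{lemma}

\textit{Proof.} By Lemma \ref{Kprop}(b) and (d), for arbitrary vectors,
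\begin{equation}\label{limit}
K(X\mid Y,\lambda U+N)=K(X\mid Y,U+N/\lambda)\to K(X\mid Y,U)
\quad\text{as }\lambda\to\infty.
\end{equation}
Suppose first that $W$ is absent. Given $(L,N)$, the vector $X+N$ is an affine
function of $Y$, and the law of $(Y,U)$ is unchanged. Convexity gives
$K(\lambda U\mid Y,X+N)\le K(\lambda U\mid Y)$, and the opposite inequality
holds by monotonicity. Using the chain rule in both orders, we get
\[
K(X\mid Y,\lambda U+N')-K(X\mid Y)=K(\lambda U\mid Y,X+N)-K(\lambda U\mid Y)=0.
\]
By (\ref{limit}), $K(X\mid Y,U)=K(X\mid Y)$.

In general, apply this case to $(\lambda W,X)$ and to $\lambda W$, and subtract.
The chain rule gives $K(X\mid Y,U,\lambda W+N)=K(X\mid Y,\lambda W+N)$, and
(\ref{limit}) completes the proof.

\subsection{The associated quadratic form}

\begin{lemma}\label{Tprop}
The limit
\[
T(Z\mid Y)=\lim_{s\downarrow0}\frac2s\,K(\sqrt s\,Z\mid Y)
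\]
exists, and $0\le T(Z\mid Y)\le2K(Z\mid Y)\le c\|Z\|^2$. Moreover:
\begin{enumerate}
\item[(a)] $T(\cdot\mid Y)$ is a quadratic form on the real variables of
$\mathbb{L}_2$. For a vector $Z$, $T(Z\mid Y)=\sum_iT(Z_i\mid Y)$.
\item[(b)] $T$ is lower semicontinuous in $(Z,Y)\in\mathbb{L}_2$ and convex under
finite mixtures. Lemma \ref{Kprop}(b) and Lemma \ref{key} hold for $T$.
\item[(c)] If $W$ is independent of $(Z,Y)$ and $\Phi$ is a real function of $W$,
then $T(\Phi Z\mid Y,W)\le\|\Phi\|^2\,T(Z\mid Y)$.
\item[(d)] $k(X)=\frac12\int_0^1T(X\mid\sqrt s\,X+N)\,\dd s$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Let $\kappa(s)=K(\sqrt sZ\mid Y)$. The pair
$(\sqrt sZ,\sqrt hZ)$ is an isometric image of $\sqrt{s+h}\,Z$, so
\[
\kappa(s+h)-\kappa(s)=K(\sqrt hZ\mid Y,\sqrt sZ+N).
\]
This increment lies between $0$ and $\frac c2h\|Z\|^2$. It is nondecreasing in
$s$ by Lemma \ref{Kprop}(b), since a smaller $s$ is obtained by adding noise
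and rescaling. Thus $\kappa$ is Lipschitz and convex, with $\kappa(0)=0$. The
existence of $T$ and its bounds follow. The right derivative of $\kappa$ is
\begin{equation}\label{deriv}
\kappa'(s)=\tfrac12T(Z\mid Y,\sqrt sZ+N),
\end{equation}
which gives (d) when $Y$ is constant. Conditioning on $W$ gives
$K(\sqrt s\,\Phi Z\mid Y,W)\le\E\kappa(s\Phi^2)$, and (c) follows by dominated
convergence.

The inequality (\ref{cont}) passes to $T/2$ by homogeneity. So $T(Z\mid Y)$ is
continuous in $Z$, uniformly in $Y$, and it suffices to prove (a) and the
semicontinuity in $Y$ for bounded $Z$.

If $|Z|\le r$, the conditional density of $Z+N$ given $(X,Y,Z)$ is at least
$\min_{|z|\le r}\varphi(\cdot-z)$. This function has integral $1-\delta(r)$,
where $\delta(r)\downarrow0$ as $r\downarrow0$. Hence $\LL(X,Y,Z+N)$ is a mixture of
two laws with the same $(X,Y)$-marginal. In the one of weight $1-\delta(r)$, the
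last component is independent of $(X,Y)$. By Lemma \ref{Kprop},
\begin{equation}\label{weak}
0\le K(X\mid Y,Z+N)-K(X\mid Y)\le\tfrac c2\,\delta(r)\|X\|^2 .
\end{equation}
With the chain rule, this gives
$T(Z,Z'\mid Y)=T(Z\mid Y)+T(Z'\mid Y)$ for bounded $Z$. A rotation of $(Z,Z')$
through $\pi/4$ now yields the parallelogram law, which proves (a).

Finally, (\ref{deriv}) and (\ref{weak}) show that, for $|Z|\le r$,
\[
0\le2\kappa(s)/s-T(Z\mid Y)\le c\,\delta(r\sqrt s)\|Z\|^2 .
\]
Thus $T(Z\mid\cdot)$ is a uniform limit of lower semicontinuous functions. The
other statements of (b) are inherited from $K$.

\medskip

Two elementary facts will be used repeatedly. First, the zeros of a
continuous nonnegative quadratic form $q$ make up a closed subspace, and
$q(Z+Z')=q(Z)$ when $q(Z')=0$. Second, a continuous quadratic form on
$\mathbb{L}_2[0,1]$ that depends only on the law of its argument is
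\begin{equation}\label{inv}
q(Z)=q_1\Var Z+q_2(\E Z)^2 .
\end{equation}
Indeed, invariance under permutations gives (\ref{inv}) on the functions with
$2^n$ equal steps. The coefficients do not depend on $n\ge1$, and these
functions are dense.

\begin{lemma}\label{const}
There are constants $0\le a\le c'$ such that, for real $Z$ and $U$:
\begin{enumerate}
\item[(a)] $T(Z\mid Y)=T(\E[Z\mid Y]\mid Y)$.
\item[(b)] $T(Z\mid Y)\le c'\Var Z+c(\E Z)^2$, with equality if $Z$ is an affine
function of $Y$.
\item[(c)] Let $\E U=0$, let $W$ be independent of $(U,Y)$, and let $\Phi$ be a
real function of $W$. Then $T(\Phi U\mid U,Y,W)=\tau\|U\|^2$, where $\tau$ depends
only on $\LL(\Phi,W)$. If $W$ is real and centered and $\Phi=W$, then
$\tau=a\|W\|^2$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (a) The form $T(\cdot\mid0)$ is of type (\ref{inv}). If $Z$ is a
Bernoulli variable with parameter $t$, Lemma \ref{delta}(a) gives
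$q_1t(1-t)\le2k(Z)=o(t)$. Hence $q_1=0$, that is, $k(\sqrt sZ)=o(s)$ for
every centered $Z$. Suppose now that $\E[Z\mid Y]=0$, and let $Z_y$ have the
conditional law of $Z$ given $Y=y$. By convexity and dominated convergence,
\[
K(\sqrt sZ\mid Y)\le\int k(\sqrt sZ_y)\,\LL(Y)(\dd y)=o(s).
\]
The integrand is measurable because $k$ is continuous. So $T(Z\mid Y)=0$ for
such $Z$, which implies (a).

(b) Lemma \ref{key}, with $L$ the identity, gives
$T(Z\mid Y)\le T(Z\mid Z,Y)=T(Z\mid Z)$. Equality holds when $Z$ is affine in
$Y$. In particular $T(Z\mid Z)=T(Z\mid Z_1,Z_2)$ on the span of any two
variables $Z_1,Z_2$. Thus $Z\mapsto T(Z\mid Z)$ is a quadratic form, and
(\ref{inv}) applies, with $q_2=c$.

(c) The pair $(\Phi U,W)$ is a random affine function of $U$, with coefficients
independent of $(U,Y)$. By Lemma \ref{key}, $Y$ may be removed or changed at
will. As in (b), we obtain a quadratic form in $U$ of type (\ref{inv}), which
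gives the first statement. The second follows by exchanging the roles of $U$
and $W$. Finally, $a\le c'$ by (b).

\subsection{Identification of the form}

\begin{lemma}\label{lower}
Suppose that $\E e^{\eta|Y|^2}<\infty$ for some $\eta>0$. For every centered
$U=f(Y)$ in $\mathbb{L}_2$,
\[
T(U\mid Y)\ge a\|U\|^2 .
\]
\end{lemma}

\textit{Proof.} Polynomials are dense in $\mathbb{L}_2(\LL(Y))$, so we may assume
that $f$ is a polynomial of degree at most $j+1$, with $j\ge1$. Let $W$ be a
standard normal vector in $\R^j$, independent of $Y$. Let $\mathcal{Z}$ be the
closed subspace of the zeros of the nonnegative quadratic form
\[
F\mapsto T(F\mid Y,W,U)-T(F\mid Y,W),\qquad F=F(Y,W)\in\mathbb{L}_2 .
\]

Let $\ell_0$ and $\ell$ be affine functions with values in $\R$ and $\R^j$. Put
\[
h(y,w)=\exp\left(w^t\ell(y)-\tfrac12|\ell(y)|^2\right),\qquad F=\ell_0h .
\]
We claim that $F\in\mathcal{Z}$ whenever $F\in\mathbb{L}_2$. Let $B$ be an
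independent Bernoulli variable with parameter $\varepsilon\le1/2$, and let
$W_\varepsilon=W+B\ell(Y)$. By the Bayes formula,
\[
Z_\varepsilon:=\E[B\ell_0(Y)/\varepsilon\mid Y,W_\varepsilon]
=F_\varepsilon(Y,W_\varepsilon),\qquad
F_\varepsilon=\frac{F}{1-\varepsilon+\varepsilon h}.
\]
The pair $(B\ell_0(Y)/\varepsilon,W_\varepsilon)$ is a random affine function of
$Y$. Lemma \ref{key} and Lemma \ref{const}(a), followed by conditioning on $B$,
give
\begin{equation}\label{rare}
T(Z_\varepsilon\mid Y,W_\varepsilon,U)=T(Z_\varepsilon\mid Y,W_\varepsilon)
\le T(F_\varepsilon(Y,W)\mid Y,W)+c\,\E[BZ_\varepsilon^2].
\end{equation}
As $\varepsilon\to0$, dominated convergence shows that
$F_\varepsilon(Y,W)\to F(Y,W)$ in $\mathbb{L}_2$ and that
\[
\E[BZ_\varepsilon^2]
=\E\left[\frac{\varepsilon hF^2}{(1-\varepsilon+\varepsilon h)^2}(Y,W)\right]
\to0 .
\]
Hence $(Z_\varepsilon,W_\varepsilon)\to(F,W)$ in $\mathbb{L}_2$. Lower
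semicontinuity in (\ref{rare}) yields $T(F\mid Y,W,U)\le T(F\mid Y,W)$, which
proves the claim.

For real affine functions $\ell_0,\dots,\ell_j$ of $Y$ and small $t>0$, the claim
shows that
\[
\ell_0\prod_{i=1}^j\frac{\exp(tW_i\ell_i-t^2\ell_i^2/2)-1}{t}\in\mathcal{Z}.
\]
As $t\to0$, this variable tends almost surely to $\Phi\,\ell_0\cdots\ell_j$,
where $\Phi=W_1\cdots W_j$. Its squared norm
$\E[\ell_0^2\prod_it^{-2}(e^{t^2\ell_i^2}-1)]$ tends to that of the limit, so the
convergence holds in $\mathbb{L}_2$. The products $\ell_0\cdots\ell_j$ span the
polynomials of degree at most $j+1$. Therefore $\Phi U\in\mathcal{Z}$, and
Lemma \ref{const}(c) gives
\begin{equation}\label{tau}
T(W_1\cdots W_j\,U\mid Y,W)=\tau_j\|U\|^2,
\end{equation}
where $\tau_j$ depends only on $j$, and $\tau_1=a$.

Apply (\ref{tau}) to a standard normal pair $Y=(Y_1,Y_2)$ and to $U=Y_1Y_2$.
Regarding $Y_1$ as $W_{j+1}$, we see that the left side equals $\tau_{j+1}$.
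Hence $\tau_{j+1}=\tau_j$ for all $j\ge1$, and so $\tau_j=a$. For the given $Y$
and $U$, the left side of (\ref{tau}) is at most $T(U\mid Y)$ by Lemma
\ref{Tprop}(c). This completes the proof.

\begin{lemma}\label{upper}
Let $\LL(Y)\in\PP_d$, and let $U=f(Y)\in\mathbb{L}_2$ be orthogonal to the affine
functions of $Y$. Then
\[
T(U\mid Y)\le a\|U\|^2 .
\]
\end{lemma}

\textit{Proof.} We use the mutual information attached to $\D$. For arbitrary
vectors, let
\[
I(X;Y)=\sup_{\lambda,\mu>0}[k(\lambda X,\mu Y)-k(\lambda X)-k(\mu Y)]
=\sup_{\lambda>0}[K(\lambda X\mid Y)-k(\lambda X)]\in[0,\infty].
\]
It is symmetric, and the first bracket is nondecreasing in $\lambda$ and $\mu$.
By (\ref{absorb}) and the continuity of $k$,
\begin{equation}\label{I1}
I(X+N;Y)=K(X\mid Y)-k(X).
\end{equation}
If a variable $\xi$ is independent of $X$, and also independent of $Y$, then
\begin{equation}\label{I2}
I(Y;\xi,X)=I(X;\xi,Y),
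\end{equation}
because both sides are the limit of
$k(\lambda X,\lambda Y,\lambda\xi)-k(\lambda X)-k(\lambda Y)-k(\lambda\xi)$.

After rescaling, $Y$ has the law of $X+M$, where $M$ is standard normal and
independent of $X$, and $X$ has a positive density. Let $u:\R^d\to\R^d$ satisfy
$|u|\le1/2$ and $\E u(X)=0$. Put
\[
f_u(y)=\E[u(X)^tM\mid X+M=y].
\]
Take two copies $X_1,X_{-1}$ of $X$, a uniform sign $\xi$, and standard normal
variables $M\in\R^d$ and $M'\in\R$, all independent. For $s>0$ define
\[
Y=X_\xi+M,\quad v=u(X_1)-u(X_{-1}),\quad
Z=v^tM+\sqrt{1-|v|^2}\,M',\quad G=\sqrt sZ+N .
\]
Given $(X_1,X_{-1},\xi)$, the pair $(M,G)$ is normal, $G$ has variance $1+s$, and
$G$ is independent of $M_0=M-\frac{\sqrt s}{1+s}vG$. It follows that $\xi$, $G$
and $(X_1,X_{-1},M_0)$ are independent. Since
\[
Y=\frac{X_1+X_{-1}}2+M_0+\frac{X_1-X_{-1}}2\,\xi+\frac{\sqrt s}{1+s}\,v\,G,
\]
the vector $Y$ is a random affine function of $(\xi,G)$. It is also independent
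of $\xi$. By Lemma \ref{key} and (\ref{I2}),
\[
I(\xi G;Y)\le I(Y;\xi,G,\xi G)=I(Y;\xi,G)=I(G;\xi,Y).
\]
The variables $Z$ and $\xi Z$ have the same law, and $\xi N$ is standard normal
and independent of $(\xi Z,Y)$. So (\ref{I1}) gives
$K(\sqrt s\,\xi Z\mid Y)\le K(\sqrt sZ\mid\xi,Y)$, and therefore
$T(\xi Z\mid Y)\le T(Z\mid\xi,Y)$.

Now $\xi v=u(X_\xi)-u(X_{-\xi})$, and $u(X_{-\xi})$ is centered and independent of
$(X_\xi,M,\xi)$. Thus $\E[\xi Z\mid\xi,Y]=f_u(Y)$, which is centered. By Lemma
\ref{const}(a) and (c),
\begin{equation}\label{fu}
T(f_u\mid Y)\le T(\xi f_u\mid\xi,Y)\le T(\xi f_u\mid f_u,Y,\xi)=a\|f_u\|^2 .
\end{equation}

By homogeneity, (\ref{fu}) holds on the linear space of all $f_u$ with $u$
bounded and $\E u(X)=0$. It remains to show that a function
$g\in\mathbb{L}_2(\LL(Y))$ orthogonal to this space is affine, since $f$ then lies
in its closure. The density of $Y$ is at least $C^{-1}e^{-C|y|}\varphi(y)$. By
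the Cauchy--Schwarz inequality, $\int|g|e^{r|y|}\varphi\,\dd y<\infty$ for all $r$,
so $g*\varphi$ is smooth. Orthogonality means that
$\E[u(X)^t\nabla(g*\varphi)(X)]=0$ for all the above $u$. Since $X$ has a positive
density, $g*\varphi$ is an affine function $\ell$. Then $(g-\ell)*\varphi=0$, so the
Laplace transform of $(g-\ell)\varphi$ vanishes, and $g=\ell$.

\subsection{The main theorem}

\begin{theorem}\label{thm1}
A decomposable pseudodistance on $\PP$ satisfying (\ref{C}) has the linear
information processing property if and only if
\[
\D=a\KL+b\GG
\]
for some constants $a,b\ge0$, the same in every dimension.
\end{theorem}

\textit{Proof.} Sufficiency was shown in Section 2. For necessity, let $X$ be
bounded and $Y_s=\sqrt sX+N$. Let $\Pi_s$ be the orthogonal projection onto the
affine functions of $Y_s$. For real $Z$, write $\E[Z\mid Y_s]=\Pi_sZ+U$. By Lemmas
\ref{lower} and \ref{upper}, $T(U\mid Y_s)=a\|U\|^2$.

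By Lemma \ref{const}(b), the form $c'\Var Z+c(\E Z)^2-T(Z\mid Y_s)$ is nonnegative
and vanishes on the affine functions of $Y_s$. Its value at $\E[Z\mid Y_s]$ is
therefore its value at $U$, namely $(c'-a)\|U\|^2$. With $b=c'-a\ge0$ and
$e=c-c'$, Lemma \ref{const}(a) gives
\[
T(Z\mid Y_s)=a\|\E[Z\mid Y_s]\|^2+b\|\Pi_sZ\|^2+e(\E Z)^2 .
\]

The theorem of Guo, Shamai and Verd\'u (2005) states that, for a square
integrable vector $X$, the Shannon information between $X$ and $X+N$ equals
$\frac12\int_0^1\|X-\E[X\mid Y_s]\|^2\dd s$. Equivalently, with $Q=\LL(X+N)$,
\[
\KL(\gamma,Q)=\frac12\int_0^1\|\E[X\mid Y_s]\|^2\,\dd s .
\]
Applied to a normal vector with the mean and covariance of $X$, it gives
$\GG(\gamma,Q)=\frac12\int_0^1\|\Pi_sX\|^2\dd s$. Define
\[
\mathfrak{E}(P,Q)=\D(P,Q)-a\KL(P,Q)-b\GG(P,Q)-\tfrac e2|m_P-m_Q|^2 .
\]
By Lemma \ref{Tprop}(a) and (d), $\mathfrak{E}(\gamma,\LL(X+N))=0$ for bounded $X$.
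This extends to all $X$ by Lemma \ref{Kprop}(d), which applies to $\KL$ and $\GG$
as well as to $\D$.

Let $\mathcal{C}$ be the convex class of the laws $\LL(X+N)$ on $\R^d$. For
$P,Q\in\mathcal{C}$, the quantity
$\mathfrak{E}(P,Q)=\mathfrak{E}(P,Q)-\mathfrak{E}(\gamma,Q)$ is affine in $Q$ and
vanishes at $Q=P$. By Lemma \ref{delta}(a),
\[
t\,\mathfrak{E}(P,Q)=\mathfrak{E}(P,(1-t)P+tQ)=o(t),
\]
so $\mathfrak{E}=0$ on $\mathcal{C}\times\mathcal{C}$. The map $x\mapsto2x$ sends
$\mathcal{C}$ into itself and preserves $\D$, $\KL$ and $\GG$, which forces $e=0$.
Finally, any two laws in $\PP_d$ are sent into $\mathcal{C}$ by a large enough
dilation. This completes the proof.

\begin{corollary}
A decomposable pseudodistance on $\PP$ that has the linear information
processing property and is jointly lower semicontinuous in total variation is
a multiple of the Kullback--Leibler divergence.
\end{corollary}

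\textit{Proof.} Condition (\ref{C}) holds, so $\D=a\KL+b\GG$. On the real line, let
$P_\varepsilon=(1-\varepsilon)\gamma+\varepsilon\LL(N/\varepsilon)$, and let
$Q_\varepsilon$ be its translate by $1$. Then
$\KL(P_\varepsilon,Q_\varepsilon)\le1/2$ by convexity, and
$\GG(P_\varepsilon,Q_\varepsilon)\to0$ because the variance tends to infinity. At
the limiting pair, $\D$ equals $(a+b)/2$. Hence $b=0$.

\section{Pseudodistances of the R\'enyi type}

The R\'enyi pseudodistance of order $\alpha>0$ can be written
\[
\mathfrak{R}_\alpha(P,Q)=\frac{1}{\alpha(1+\alpha)}\ln\int q^\alpha\dd Q
-\frac1\alpha\ln\int\frac{p^\alpha}{C_\alpha(P)}\,\dd Q,\qquad
C_\alpha(P)=\left(\int p^\alpha\dd P\right)^{\frac{\alpha}{1+\alpha}}.
\]
The logarithm puts it outside the form (\ref{dec}), although it still leads to
$M$-estimators. We show that such a transformation produces no new solution,
even if it depends on $Q$.

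\begin{definition}
A pseudodistance is weakly decomposable if, in each dimension $d$,
\[
\D(P,Q)=\Psi\left(\int\rho_P\,\dd Q,\;Q\right),
\]
where the integrals lie in an open interval $J$, and where for all
$Q,Q'\in\PP_d$ the function $(u,t)\mapsto\Psi(u,(1-t)Q+tQ')$ is differentiable on
$J\times(0,1)$, with a positive derivative in $u$.
\end{definition}

The R\'enyi pseudodistance corresponds to $\rho_P=-p^\alpha/C_\alpha(P)$ and
$J=(-\infty,0)$.

\begin{theorem}\label{thm2}
Let $\D$ be a strict, weakly decomposable pseudodistance on $\PP$ satisfying
(\ref{C}). It has the linear information processing property if and only if
\[
\D=\psi(\KL+b\GG)
\]
for a constant $b\ge0$ and a strictly increasing function $\psi$, the same in
every dimension.
\end{theorem}

\textit{Proof.} Sufficiency is clear. For necessity, put
$D(P,Q)=\int(\rho_P-\rho_Q)\,\dd Q$. Since $\Psi(\cdot,Q)$ is strictly increasing,
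$D$ is a strict decomposable pseudodistance satisfying (\ref{C}), and
$D(\cdot,Q)$ orders the laws as $\D(\cdot,Q)$ does. For $P\ne P'$, the affine function
$\lambda_{PP'}=D(P,\cdot)-D(P',\cdot)$ is negative at $P$ and positive at $P'$.

(a) \textit{Uniqueness up to a factor.} Let $D'$ be another strict decomposable
pseudodistance on $\PP_d$ giving the same orderings. The affine functions
$\lambda'_{PP'}$ and $\lambda_{PP'}$ have the same sign everywhere and take both
signs, so $\lambda'_{PP'}=\mu_{PP'}\lambda_{PP'}$ with $\mu_{PP'}=\mu_{P'P}>0$. If
$\lambda_{PP'}$ and $\lambda_{PP''}$ are linearly independent, the identity
$\lambda_{P'P''}=\lambda_{PP''}-\lambda_{PP'}$ gives $\mu_{PP'}=\mu_{PP''}$.

For fixed $P$, the functions $\lambda_{PP'}$ are not all multiples of one affine
function. Indeed, such a function takes the same value at some $P'\ne P''$,
whereas $\lambda_{P'P''}$ does not. Hence any two of the $\mu_{PP'}$ can be
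compared directly or through a third. Thus $\mu$ is constant, and taking
$P'=Q$ gives $D'=\mu D$.

By (\ref{L1}) and (\ref{L2}), there are therefore positive factors such that, for
$P,Q\in\PP_d$, $R,R'\in\PP_m$ and invertible affine $L$,
\begin{gather*}
D(P\otimes R,Q\otimes R)=\mu(R)D(P,Q),\qquad
D(P\otimes R,P\otimes R')=\mu'(P)D(R,R'),\\
D(LP,LQ)=\chi(L)D(P,Q).
\end{gather*}

(b) \textit{The factors $\mu$ and $\mu'$ depend only on $d$ and $m$.} Fix $R$ and
$P\ne P'$, and choose $Q$ with $\lambda_{PP'}(Q)=0$. The function
$g=\rho_{P\otimes R}-\rho_{P'\otimes R}$ has mean zero under $Q\otimes R$. Let
$G\in\PP_d$ and $G',G''\in\PP_m$ be normal laws with arbitrary means and covariance
$\sigma^2I$, and put
\[
\pi^t=Q\otimes R+t\,G\otimes(G'-G'').
\]
For small $\sigma$, the law $Q\otimes R$ has a normal convolution factor of
covariance $3\sigma^2I$. After a normal factor of covariance $\sigma^2I/2$ is removed
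from all three products, the first dominates a multiple of each of the others.
Hence $\pi^t\in\PP$ for all small $t$ of either sign.

The first marginal of $\pi^t$ is $Q$. By (\ref{L1}) and (\ref{L2}), both
$\D(P\otimes R,\pi^t)$ and $\D(P'\otimes R,\pi^t)$ are minimal at $t=0$, where the
arguments of $\Psi$ coincide. Subtracting the two derivatives, we find that $g$ has
the same integral under $G\otimes G'$ and $G\otimes G''$. Letting $\sigma\to0$, we
conclude that $g$ is almost everywhere a function of the first $d$ coordinates.
Its integral under any $\pi\in\PP_{d+m}$ thus equals its integral under
$\pi_1\otimes R$. With the symmetric argument, we obtain
\begin{align*}
D(P\otimes R,\pi)-D(P'\otimes R,\pi)&=\mu(R)\,\lambda_{PP'}(\pi_1),\\
D(P\otimes R,\pi)-D(P\otimes R',\pi)&=\mu'(P)\,\lambda_{RR'}(\pi_2).
\end{align*}
Computing the double difference in two ways gives
\[
[\mu(R)-\mu(R')]\,\lambda_{PP'}(\pi_1)=[\mu'(P)-\mu'(P')]\,\lambda_{RR'}(\pi_2).
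\]
The marginals can be varied separately, so both brackets vanish. We write
$\mu=\mu_{d,m}$.

(c) \textit{Conclusion.} Apply the map $(x,y)\mapsto(Lx,y)$ to the pairs
$(P\otimes R,Q\otimes R)$ and $(P\otimes R,P\otimes R')$. Its factor $\chi$ equals
$\chi(L)$ by the first and $1$ by the second. So $D$ is invariant under
invertible affine maps. Put $\mu_{1,0}=1$. Since
$\mu_{1,d+m-1}=\mu_{1,d-1}\mu_{d,m}$, dividing $D$ by $\mu_{1,d-1}$ on $\PP_d$ makes
it satisfy (\ref{L2}).

Any two pairs $(P,Q)$ and $(P',Q')$, of any dimensions, can now be replaced by
$(P\otimes Q',Q\otimes Q')$ and $(Q\otimes P',Q\otimes Q')$ without changing $\D$ or
$D$. The new pairs have the same second argument, so $\D$ and $D$ order them
alike. Therefore $\D$ is a strictly increasing function of $D$, and $D$
satisfies (\ref{L1}). By Theorem \ref{thm1}, $D=a\KL+b\GG$. Strictness gives
$a>0$, and this factor can be absorbed in $\psi$.

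\section{Consequences for estimation and examples}

For a model $\{P_\theta\}\subset\PP_d$ and a sample $X_1,\dots,X_n$, the
$\min\D$-estimator minimizes $\sum_i\rho_{P_\theta}(X_i)$, the constant
$\D^0(P_\theta)$ being included in $\rho_{P_\theta}$.

\begin{corollary}
Let $\D\not\equiv0$ have the linear information processing property and satisfy
the assumptions of Theorem \ref{thm1} or Theorem \ref{thm2}, with continuous
functions $\rho_P$. There are $a,b\ge0$, not both zero, such that in every model
$\{P_\theta\}\subset\PP_d$ the $\min\D$-estimator is
\begin{equation}\label{est}
\widehat\theta_n=\arg\sup_\theta\sum_{i=1}^n
\left[a\ln p_\theta(X_i)+b\ln p_\theta^*(X_i)\right].
\end{equation}
\end{corollary}

\textit{Proof.} By Theorem \ref{thm1} and the proof of Theorem \ref{thm2}, the
functions $\rho_P-\rho_{P'}$ and $a\ln(p'/p)+b\ln(p'^*/p^*)$ have the same integral
under every $Q\in\PP_d$, up to a positive factor depending only on $d$. Taking for
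$Q$ normal laws that shrink to a point, we see that the functions coincide up to
this factor.

\medskip

\textit{(a) Normal models.} If every $P_\theta$ is normal, then
$p_\theta^*=p_\theta$ and (\ref{est}) is the maximum likelihood estimator. For a
normal mean $m$ it is the sample mean, whose influence function $x-m$ is
unbounded and whose breakdown point is zero. Hence none of these criteria is
B-robust at the normal model. In particular, no transformation $\Psi$ as in
Definition 4 can give the linear information processing property to the power
or R\'enyi pseudodistances of positive order.

\textit{(b) Regression models.} Let $P_\theta$ be the law of $(X,\beta^tX+\sigma N)$,
where $\theta=(\beta,\sigma)$ and $\LL(X)\in\PP$ is fixed. Under $P_\theta^*$ the
response has the same conditional law as under $P_\theta$, and the law of $X$
does not involve $\theta$. So (\ref{est}) is the least squares estimator for all
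$a$ and $b$.

\medskip

The remaining examples show the role of the assumptions.

\textit{(c) Decomposability.} The squared Hellinger distance satisfies (\ref{C}),
(\ref{L1}) and (\ref{L2}). Being bounded, it is not of the form (\ref{main}).

\textit{(d) The two invariance conditions.} The pseudodistance equal to $d\,\KL$ on
$\PP_d$ satisfies everything except (\ref{L2}). The R\'enyi pseudodistances
satisfy (\ref{L2}) and are invariant under invertible affine maps, so projections
are needed in Theorem \ref{thm2}. The decomposable pseudodistance
$\KL(P*\gamma,Q*\gamma)$ satisfies (\ref{C}), (\ref{L2}), and (\ref{L1}) for Euclidean
motions and coordinate projections. So changes of scale are needed as well.

\textit{(e) The dimension.} On the real line, consider the logarithmic energy
\[
-\iint\ln|x-y|\,(p-q)(x)\,(p-q)(y)\,\dd x\,\dd y
=\int_0^\infty|\widehat p(\omega)-\widehat q(\omega)|^2\,\frac{\dd\omega}{\omega},
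\]
where $\widehat p$ and $\widehat q$ are the characteristic functions. It is a strict
decomposable pseudodistance, invariant under invertible affine maps, and
convolution does not increase it. It is quadratic in $P-Q$, so it is not of the
form (\ref{main}). The characterization is therefore a multivariate phenomenon.
Our proof uses the assumptions in all dimensions, and we do not determine
whether finitely many dimensions would suffice.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}\small

\item Amari, S. (2009). $\alpha$-divergence is unique, belonging to both
$f$-divergence and Bregman divergence classes. \textit{IEEE Trans. Inform.
Theory} 55, 4925--4931.

\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and
efficient estimation by minimising a density power divergence.
\textit{Biometrika} 85, 549--559.

\item Broniatowski, M., Toma, A. and Vajda, I. (2012). Decomposable
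pseudodistances and applications in statistical estimation. \textit{J. Statist.
Plann. Inference} 142, 2574--2585. arXiv:1104.1541.

\item Chentsov, N. N. (1982). \textit{Statistical Decision Rules and Optimal
Inference}. American Mathematical Society, Providence.

\item Csisz\'ar, I. (1991). Why least squares and maximum entropy? An axiomatic
approach to inference for linear inverse problems. \textit{Ann. Statist.} 19,
2032--2066.

\item Dawid, A. P. and Sebastiani, P. (1999). Coherent dispersion criteria for
optimal experimental design. \textit{Ann. Statist.} 27, 65--81.

\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules,
prediction, and estimation. \textit{J. Amer. Statist. Assoc.} 102, 359--378.

\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum
mean-square error in Gaussian channels. \textit{IEEE Trans. Inform. Theory} 51,
1261--1282.

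\item Harremo\"es, P. (2017). Divergence and sufficiency for convex optimization.
\textit{Entropy} 19, 206.

\item Jiao, J., Courtade, T., No, A., Venkat, K. and Weissman, T. (2014).
Information measures: the curious case of the binary alphabet. \textit{IEEE
Trans. Inform. Theory} 60, 7616--7626.

\item Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison
of related density-based minimum divergence estimators. \textit{Biometrika} 88,
865--873.

\item Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences
associated with proper composite scoring rules and their applications.
\textit{Bernoulli} 20, 2278--2304.

\item Lieb, E. H. and Ruskai, M. B. (1973). Proof of the strong subadditivity of
quantum-mechanical entropy. \textit{J. Math. Phys.} 14, 1938--1941.

\item Pardo, M. C. and Vajda, I. (1997). About distances of discrete
distributions satisfying the data processing theorem of information theory.
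\textit{IEEE Trans. Inform. Theory} 43, 1288--1293.

\item Tr\'esor, R., van de Laar, T. and de Vries, B. (2026). Reformulation
invariance and the axiomatic foundations of inference. arXiv:2606.21551.

\item Wilming, H., Gallego, R. and Eisert, J. (2017). Axiomatic characterization
of the quantum relative entropy and free energy. \textit{Entropy} 19, 241.

\end{list}

\end{document}
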